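# How Many Orders Does the Covariate Order Method Need? Exact Rates with Several Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariate order method for censored exponential regression sorts the data and smooths along a line. With $m$ covariates one may sort in $k$ different ways and take a weighted mean of the estimates. For each $k\le m$ we find the best possible rate of the worst-case mean squared error in the interior of the covariate cube. The hazard rate is assumed to have Hölder smoothness $\beta\in(1,2]$ and the exposure density smoothness $\beta-1$, both being bounded away from zero. The kernel is a symmetric unimodal density and the weights are nonnegative and nonrandom. The orders may not use the outcomes, and the bandwidths obey size and Lipschitz conditions and may not use the censoring indicators. The minimax rate is then attainable if and only if $k\ge m$. For $\beta=2$ the best exponent is $\frac{4}{m+4}\{1-\binom{m-1}{k}/\binom{2m+3}{k}\}$. Equal weights give a strictly slower rate when $1<k<m$.

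**Keywords and phrases:** Hazard regression, censored data, kernel estimation, linear orders, minimax rate, box splines

## 1.1 Introduction

Consider censored exponential lifetimes whose hazard rate $\lambda(x)$ depends on $m$ covariates. For $m=1$, Kvaløy and Lindqvist (2004) sort the units by the covariate, lay the observation times end to end, and apply a kernel estimator to the failures on the resulting line. They prove that this covariate order method is consistent. For $m>1$ they name the lack of a linear order on $\mathbb R^m$ as the obstacle, and turn to an additive model.

A cube can nevertheless be ordered in many ways, and estimates from different orders can be averaged. This raises two questions. How much is lost by using the best single order? And how many orders are needed before nothing is lost?

Related ideas appear in several places. Smoothing along the ranks of one covariate was studied by Yang (1981) and Stute (1984). Tygert (2021) orders multivariate covariates along a Hilbert curve so that a one-dimensional cumulative method can be applied. In computational geometry, Chan, Har-Peled and Jones (2020) replace one order by a family of orders to solve proximity problems. That averaging can remove first order bias is known from averaged shifted histograms (Scott, 1985) and purely random forests (Arlot and Genuer, 2014). The closest rate result known to us is that of Mourtada, Gaïffas and Scornet (2020). Their Mondrian forests attain the minimax rate away from the boundary for smoothness between 1 and 2, using a number of trees which grows as a power of the sample size. None of these papers determines the best rate over all orders.

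In this paper we answer both questions, for smoothness $1<\beta\le2$ and for the models and positive kernel estimators specified in Section 1.2. Exactly $m$ orders are needed for the minimax rate, and this number does not grow with the sample size. For each smaller number of orders we obtain upper and lower bounds which agree up to a constant factor. The upper bounds use the original one-dimensional estimator without modification, and assume no additive structure.

The estimators and the results are presented in Section 1.2.1. Section 1.2.2 describes the construction of the orders, and Section 1.2.3 gives an example. All proofs are collected in Section 1.3.

## 1.2 The covariate order method with several orders

We observe $n$ independent copies $(T_i,\delta_i,X_i)$ of $(T,\delta,X)$, where $T=\min(Z,C)$, $\delta=I(Z\le C)$, and $X$ has a density $f$ on $\mathcal X=[0,1]^m$. Given $X=x$, the lifetime $Z$ is exponential with rate $\lambda(x)$ and is independent of the censoring time $C\in(0,\infty]$. The distribution of $C$ may depend on $x$. We call
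$$g(x)=f(x)\,\mathrm E(T\mid X=x)$$
the *exposure density*. Note that $\mathrm E(\delta\mid X=x)=\lambda(x)\mathrm E(T\mid X=x)$.

Let $|\cdot|$ be the maximum norm, and fix $1<\beta\le 2$ and $L\ge2$. The model $\mathcal P$ consists of all distributions as above for which $\lambda$ and $g$ take values in $[1/L,L]$ and
$$|\nabla\lambda(x)|\le L,\qquad |\nabla\lambda(x)-\nabla\lambda(y)|\le L|x-y|^{\beta-1},\qquad |g(x)-g(y)|\le L|x-y|^{\beta-1}.$$
To leave boundary effects aside, fix a closed cube $J$ of positive volume in the interior of $\mathcal X$. We use the two risks
$$R(\hat\lambda)=\sup_{\mathcal P}\int_J\mathrm E\{\hat\lambda(x)-\lambda(x)\}^2dx,\qquad R^*(\hat\lambda)=\sup_{\mathcal P}\sup_{x\in J}\mathrm E\{\hat\lambda(x)-\lambda(x)\}^2 .$$
Since $R\le R^*$, we prove lower bounds for $R$ and upper bounds for $R^*$.

The kernel $K$ is a fixed symmetric probability density which vanishes outside $[-1,1]$ and is continuous and nonincreasing on $[0,1]$. The uniform and Epanechnikov kernels are examples. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of "large $n$", depend only on $m,\beta,L,J$ and $K$.

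### 1.2.1 Method description and main theoretical results

An *order* is a Borel function $\phi:\mathcal X\to\mathbb R$ whose values at $X_1,\dots,X_n$ are almost surely distinct. Given orders $\phi_1,\dots,\phi_k$, put
$$\tilde s_j(x)=\frac1n\sum_{i=1}^nT_i\,I\{\phi_j(X_i)\le\phi_j(x)\},\qquad S_{ji}=\tilde s_j(X_i),\qquad S=\frac1n\sum_{i=1}^nT_i .$$
Thus $\tilde s_j$ is the empirical correspondence function for the $j$th order, and $S_{ji}$ is the position of unit $i$ on the $j$th $s$-axis. A *$k$-order estimator* has the form
$$\hat\lambda(x)=\sum_{j=1}^kw_j\,\hat\tau_j(\hat s_j(x)),\qquad \hat\tau_j(s)=\frac1{nh_j(s)}\sum_{i=1}^n\delta_i\,K\Big(\frac{s-S_{ji}}{h_j(s)}\Big). \tag{1.1}$$
All ingredients are jointly measurable, may depend on $n$, and satisfy the following conditions.

1. The weights $w_j\ge0$ are nonrandom and sum to 1.
2. The orders may depend on $X_1,\dots,X_n$ and on an independent randomization.
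3. The functions $\hat s_j:\mathcal X\to[0,S]$ and $h_j:[0,S]\to[(\log n)^2/n,\,1]$ may in addition depend on $T_1,\dots,T_n$. We require $|h_j(s)-h_j(s')|\le|s-s'|$.

The last requirement says that neither end of the smoothing window moves backwards as $s$ increases. The freedom in $\hat s_j$ covers smoothed correspondence functions. Orders which use the outcomes are excluded, since sorting by a pilot estimate of $\lambda$ would hide a multivariate smoother inside the order.

We call the estimator *basic* if the orders are nonrandom, each $h_j$ is a nonrandom constant, and $\hat s_j=\tilde s_j$. Each $\hat\tau_j(\hat s_j(x))$ is then the estimator of Kvaløy and Lindqvist (2004), applied to the single covariate $\phi_j(X)$.

To state the rates, let $\kappa=(2\beta+m)/(\beta-1)$ and $\pi_0=1$. For $1\le k\le m$ define
$$\pi_k=\prod_{j=1}^k\frac{m-j}{m-j+\kappa},\qquad \bar\pi_k=\frac{m-k}{m-k+k\kappa},$$
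$$r_k=\frac{\beta}{2\beta+m}(1-\pi_k),\qquad \bar r_k=\frac{\beta}{2\beta+m}(1-\bar\pi_k).$$
The first theorem limits what any choice of orders can achieve.

**Theorem 1.2.1** *Let the model and the kernel be as above, and let $1\le k\le m$. For large $n$, every $k$-order estimator satisfies*
$$R(\hat\lambda)\gtrsim n^{-2r_k}.$$
*If the weights are equal, then $R(\hat\lambda)\gtrsim n^{-2\bar r_k}$. The bound $R(\hat\lambda)\gtrsim n^{-2r_m}$ holds for all estimators, whether or not they have the form (1.1).*

For the converse we must control the randomness of the $s$-axis, uniformly over orders which may be very irregular. The following lemma does this.

**Lemma 1.2.1** *Assume $1/L\le\lambda\le L$. Let $\hat\lambda$ be the basic estimator with one order $\phi$ and bandwidth $h$, where $\phi(X)$ has a continuous distribution and $nh\ge1$. Put $s(x)=\mathrm E[T\,I\{\phi(X)\le\phi(x)\}]$ and*
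$$\bar\lambda(x)=\frac1h\,\mathrm E\Big[\delta\,K\Big(\frac{s(x)-s(X)}h\Big)\Big].$$
*Then $\mathrm E\{\hat\lambda(x)-\bar\lambda(x)\}^2\lesssim1/(nh)$ for all $x\in\mathcal X$.*

Together with the orders of Section 1.2.2, this shows that the lower bounds are sharp.

**Theorem 1.2.2** *Let the model and the kernel be as above, and let $1\le k\le m$. For large $n$ there is a basic $k$-order estimator with*
$$R^*(\hat\lambda)\lesssim n^{-2r_k},$$
*and a basic $k$-order estimator with equal weights and $R^*(\hat\lambda)\lesssim n^{-2\bar r_k}$. The orders, weights and bandwidths depend only on $n,m,k$ and $\beta$.*

Since $\pi_k>0$ for $k<m$ and $\pi_m=0$, and since zero weights are allowed, the question in the title has the following answer.

**Corollary 1.2.1** *The minimax rate over $\mathcal P$ is $n^{-2\beta/(2\beta+m)}$, for both $R$ and $R^*$. It can be attained by $k$-order estimators if and only if $k\ge m$.*

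Two further consequences are worth noting. First, $\kappa>m$ gives $\pi_k<2^{-k}$. Thus $k$ orders recover all but a fraction $2^{-k}$ of the minimax exponent, in every dimension. Second, induction on $p$ gives
$$\frac{m-p}{\pi_p}=m+(\kappa-1)\sum_{j=1}^p\frac1{\pi_{j-1}},\qquad 0\le p<m. \tag{1.2}$$
It follows that $\pi_k<\bar\pi_k$ for $1<k<m$. In this range, equal weights lose a power of $n$.

### 1.2.2 Construction details

We begin with the idea. As a window slides along an order, the centre of gravity of the covariates in it traces a curve in $\mathcal X$. To first order, the smoother estimates $\lambda$ at a point of this curve. One curve can pass close to every $x$ only if it is very long, and the windows then contain few observations.

With several orders, only the weighted mean of the $k$ centres has to be close to $x$. Each estimate may therefore be aimed at a wrong point $Y_j(x)$ on purpose. For instance, let $z$ be the centre of a small cell containing $x$, and let $e_j$ be the $j$th unit vector. The $m$ points $z+m(x_j-z_j)e_j$ lie on $m$ fixed lines, and their mean is $x$.

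The difficulty is that sorting by $Y_j$ also decides which observations enter the window. The covariates which are sent to a point $y$ must have their own centre of gravity at $y$. The next lemma shows that both requirements can be met.

Let $w_1,\dots,w_k$ be positive weights with sum 1, let $0<\epsilon\le\min_jw_j$, and put $\ell_j=(\epsilon/w_j)^{1/\beta}$. Here $\epsilon$ will be the estimation error, and $\ell_j$ the diameter in covariate space of the windows of order $j$. For $1\le j\le k$ and $1\le a\le m$, let
$$\Gamma_{jj}=\mathbb R,\qquad \Gamma_{ja}=q_{ja}\mathbb Z\quad(a\ne j),$$
where each $\ell_j/q_{ja}$ is a positive integer. Then $\Gamma_j=\prod_a\Gamma_{ja}$ is a family of lines parallel to the $j$th coordinate axis. Put $q_j=\prod_{a\ne j}q_{ja}$, and let $\mu_j$ be $q_j$ times length measure on $\Gamma_j$. Finally, let
$$\mathcal D=\{d\in\mathbb R^k:\ |d_j|\le\ell_j\text{ for all }j,\ \ |w\cdot d|\le\epsilon\}.$$

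**Lemma 1.2.2** *Assume that for each $a$ the group $\Gamma_{1a}\times\dots\times\Gamma_{ka}$ contains a basis of $\mathbb R^k$ lying in $k\mathcal D$. Then there are Borel maps $Y_j:\mathbb R^m\to\Gamma_j$ such that, for all $x$,*
$$|Y_j(x)-x|\lesssim\ell_j,\qquad \Big|\sum_jw_jY_j(x)-x\Big|\lesssim\epsilon, \tag{1.3}$$
*and, for all bounded Borel sets $U\subset\Gamma_j$,*
$$\mathrm{vol}(Y_j^{-1}U)=\mu_j(U),\qquad \Big|\int_{Y_j^{-1}U}\{x-Y_j(x)\}\,dx\Big|\lesssim\epsilon\,\mu_j(U). \tag{1.4}$$

The $j$th order sorts the points $x$ first by the line of $\Gamma_j$ containing $Y_j(x)$, and then by the position of $Y_j(x)$ on that line. Only finitely many lines are used, so this order is given by a real Borel function $\phi_j$. The bandwidth is $h_j=q_j\ell_j$.

Some of the tools are borrowed. The proof of Lemma 1.2.2 uses the fact that suitable box splines reproduce linear functions (de Boor, Höllig and Riemenschneider, 1993), which also underlies dithered quantization (Gray and Stockham, 1993). With unequal weights, each order corrects the rounding error left by the previous ones, as in multistage quantization (Juang and Gray, 1982). With equal weights, the grids act as the scales of a vernier.

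### 1.2.3 Example: Hazard rates with a Lipschitz gradient

For $\beta=2$ the exponents of the mean squared error are
$$2r_k=\frac4{m+4}\left\{1-\binom{m-1}{k}\Big/\binom{2m+3}{k}\right\},\qquad 2\bar r_k=\frac{4}{m+3+m/k}.$$
The best single order thus gives $n^{-4/(2m+3)}$. With four covariates the values are as follows.

| Number of orders | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Best weights | 4/11 | 26/55 | 82/165 | 1/2 |
| Equal weights | 4/11 | 4/9 | 12/25 | 1/2 |

In our construction for $k=2$, the weight of the second order tends to zero like $n^{-2/55}$. This order nevertheless raises the exponent from 0.364 to 0.473.

## 1.3 Proofs

### 1.3.1 Proof of Theorem 1.2.1

We use the submodel of $\mathcal P$ in which $X$ is uniform, $1/2\le\lambda\le3/2$, and $C$ given $x$ is exponential with rate $2-\lambda(x)$. Then $T$ is exponential with rate 2 and independent of $(X,\delta)$. Moreover, $g=1/2$, and $\delta$ given $x$ is Bernoulli with mean $\lambda(x)/2$.

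The bound for all estimators is the classical one of Stone (1982). Place $\asymp\ell^{-m}$ disjoint smooth bumps of width $\ell=n^{-1/(2\beta+m)}$ in $J$, with height a small multiple of $\ell^\beta$, and add them to the constant 1 with arbitrary signs. Changing one sign gives a Kullback–Leibler divergence $O(n\ell^{2\beta+m})=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $R\gtrsim\ell^{2\beta}=n^{-2r_m}$. This settles the case $k=m$.

Now let $k<m$, fix a $k$-order estimator, and put $\epsilon=\max\{R(\hat\lambda)^{1/2},n^{-r_m}\}$. Since $r_k$ and $\bar r_k$ are smaller than $r_m$, it suffices to bound $\epsilon$ from below. We may assume $\epsilon\le1/k$ and $w_1\ge\dots\ge w_k$. Define
$$\ell_j=\min\{1,(\epsilon/w_j)^{1/\beta}\},\qquad \ell_{k+1}=1,\qquad \rho_j=\epsilon\,\ell_j^{1-\beta}.$$
Then $\rho_1\ge\dots\ge\rho_{k+1}=\epsilon$. Also $w_j\ell_j\le\rho_j$, with equality if $w_j\ge\epsilon$. Since $w_1\ge1/k$, we have $\rho_1\asymp\ell_1$ and $\epsilon\asymp\ell_1^\beta$.

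*(A regular event):* The orders are independent of the $T_i$. For each $j$, the $S_{ji}$ are therefore the first $n$ points of a Poisson process with rate $2n$. Let $\Omega$ be the event that

* $1/4\le S\le1$;
* for each $j$, every interval $I\subset[0,S]$ of length $|I|\ge(\log n)^{3/2}/n$ contains between $n|I|$ and $3n|I|$ of the $S_{ji}$;
* every cube of side $r\ge\ell_1$ contains at most $2n(3r)^m$ of the $X_i$.

Apply Chernoff's inequality and a union bound to a grid of mesh $(\log n)^{5/4}/n$ on each $s$-axis, and to a grid of mesh $\ell_1$ in $\mathcal X$. Since $n\ell_1^m\ge n^{2\beta/(2\beta+m)}$, this shows that $P(\Omega)\to1$, uniformly over the estimators.

Write
$$W_{ji}(s)=\frac1{2nh_j(s)}K\Big(\frac{s-S_{ji}}{h_j(s)}\Big),\qquad W_i(x)=\sum_jw_jW_{ji}(\hat s_j(x)).$$
On $\Omega$ we have $\sum_iW_{ji}(s)\lesssim1$ for all $s\in[0,S]$.

*(Consequences of a small risk):* Condition on the covariates, the observation times and the randomization. Their joint distribution does not depend on $\lambda$. The conditional bias of $\hat\lambda(x)$ is $b_\lambda(x)$, where
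$$b_\psi(x)=\sum_iW_i(x)\psi(X_i)-\psi(x).$$
For $\lambda\equiv1$ the conditional variance is $\sum_iW_i(x)^2$. With the notation $\|V\|=\int_J\mathrm E|V(x)|\,dx$, it follows that $\|\sum_iW_i^2\|\le\epsilon^2$ and that $\|b_\lambda\|\le\epsilon$ throughout the submodel.

Take $\lambda=1$ and $\lambda=1+c\psi$ for a small constant $c$. By linearity, $\|b_\psi\|\lesssim\epsilon$ when $\psi(x)$ is any of
$$1,\qquad x_a,\qquad \xi^{-\beta}\cos\xi x_a,\qquad \xi^{-\beta}\sin\xi x_a\qquad(\xi\ge1).$$
The addition formula for the cosine now gives
$$\Big\|\sum_iW_i(x)\{1-\cos\xi(X_{ia}-x_a)\}\Big\|\lesssim\epsilon\,\xi^\beta. \tag{1.5}$$
If $\ell_j<|t|\le1$, there is a $\xi\in\{1,2,4,\dots\}$ with $\xi\le1/\ell_j$ and $1/2<\xi|t|\le1$. For this $\xi$ we have $|t|\lesssim\xi^{-1}(1-\cos\xi t)$. Divide (1.5) by $\xi$, and sum over $a$ and over the powers of two up to $1/\ell_j$. Since all weights are nonnegative and $\beta>1$,
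$$\Big\|\,w_j\sum_iW_{ji}(\hat s_j(x))\,|X_i-x|\,I(|X_i-x|>\ell_j)\Big\|\lesssim\epsilon\,\ell_j^{1-\beta}=\rho_j .$$
On $\Omega$, the terms with $|X_i-x|\le\ell_j$ contribute $O(w_j\ell_j)=O(\rho_j)$.

By Markov's inequality and Fubini's theorem, there are an outcome in $\Omega$ and a set $G\subset J$ with $\mathrm{vol}(G)\ge\mathrm{vol}(J)/2$ such that, for all $x\in G$ and all $j$,
$$\sum_iW_i(x)=1+O(\epsilon),\qquad\sum_iW_i(x)X_i=x+O(\epsilon), \tag{1.6}$$
$$w_j^2\sum_iW_{ji}(\hat s_j(x))^2\lesssim\epsilon^2,\qquad w_j\sum_iW_{ji}(\hat s_j(x))\,|X_i-x|\lesssim\rho_j. \tag{1.7}$$
We fix this outcome. The rest of the argument is deterministic.

*(Blocks):* Choose $0<\theta\le1/4$ with $K(\theta)>0$. Since $\int_0^Sds/h_j(s)\ge1/4$, we can divide $[0,S]$ into disjoint intervals, called blocks, on each of which the integral of $1/h_j$ lies in $[\theta/4,\theta/2]$. Because $|(\log h_j)'|\le1/h_j$ almost everywhere, $h_j$ varies by at most a factor 2 on a block $I$. Hence
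$$\theta h_j(s)/8\le|I|\le\theta h_j(s),\qquad s\in I.$$
The number $N_I$ of points $S_{ji}$ in $I$ is therefore $\asymp nh_j(s)$, and
$$W_{ji}(s)\gtrsim1/N_I\qquad\text{if }s\in I\text{ and }S_{ji}\in I. \tag{1.8}$$

We also claim that, for all $i$ and all $s<s'$ in one block,
$$\text{the total variation of }W_{ji}\text{ on }[s,s']\text{ is }\lesssim W_{ji}(s)+W_{ji}(s'). \tag{1.9}$$
For $0\le t\le1$, the functions $u\pm th_j(u)$ are nondecreasing in $u$. Consequently $F(u)=K((u-S_{ji})/h_j(u))$ is nondecreasing for $u\le S_{ji}$ and nonincreasing for $u\ge S_{ji}$. If $S_{ji}\notin[s,s']$, the supremum and the variation of $F$ on $[s,s']$ are at most $F(s)+F(s')$. Otherwise they are at most $2K(0)$, while $F(s)\ge K(\theta)$. The supremum and the variation of $1/h_j$ on the block are $O(1/h_j(s))$. This proves (1.9).

*(A covering bound):* Let $Q$ be a cube of side $\ell_1$ which meets $J$, and let $z\in Q\cap J$. Define
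$$\zeta_j(s)=w_j\sum_iW_{ji}(s)(X_i-z),\qquad A_j=\{\zeta_j(\hat s_j(x)):x\in G\cap Q\}.$$
For $x\in G\cap Q$, (1.6) and (1.7) together with $w_j\ell_1\le\rho_j$ give
$$x-z=\sum_j\zeta_j(\hat s_j(x))+O(\epsilon),\qquad w_j\sum_iW_{ji}(\hat s_j(x))\,|X_i-z|\lesssim\rho_j. \tag{1.10}$$
In particular, all points of $A_j$ have norm $O(\rho_j)$. We claim that, for $\epsilon\le\eta\le\rho_j$, the number of cubes of side $2\eta$ needed to cover $A_j$ is
$$\lesssim n\,\ell_j^{m+2\beta}\rho_j/\eta. \tag{1.11}$$
If $w_j<\epsilon$, then $\ell_j=1$ and $\eta=\rho_j$, so the claim is immediate.

Suppose that $w_j\ge\epsilon$. Call a block *used* if it contains $\hat s_j(x)$ for some $x\in G\cap Q$. By (1.7) and (1.8), a used block has
$$N_I\gtrsim w_j^2/\epsilon^2=\ell_j^{-2\beta}.$$
By (1.8) and (1.10), the mean of $|X_i-z|$ over its $N_I$ units is $O(\rho_j/w_j)=O(\ell_j)$. At least half of these units thus lie within $O(\ell_j)$ of $z$. The whole sample contains only $O(n\ell_j^m)$ such units, so there are $O(n\ell_j^{m+2\beta})$ used blocks.

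Now take $x,x'\in G\cap Q$ with $\hat s_j(x)$ and $\hat s_j(x')$ in the same block. By (1.9) and (1.10), the variation of $\zeta_j$ between these two points is $O(\rho_j)$. One block can therefore contribute only $O(\rho_j/\eta)$ points to an $\eta$-separated subset of $A_j$. Taking a maximal such subset proves (1.11).

*(Comparison of volumes):* Let $1\le p\le k$ and $\eta=\rho_{p+1}$. By (1.10), the set $G\cap Q$ lies within distance $O(\eta)$ of $z+A_1+\dots+A_p$. Moreover, $J$ is covered by $O(\rho_1^{-m})$ cubes $Q$. Hence (1.11) gives
$$1\lesssim\mathrm{vol}(G)\lesssim\rho_1^{-m}\rho_{p+1}^{\,m-p}\prod_{j=1}^p\big(n\ell_j^{m+2\beta}\rho_j\big).$$
Put $u_j=\log(n\ell_j^{m+2\beta})$, and note that $\log\rho_j+u_j/\kappa$ does not depend on $j$. Taking logarithms, we obtain
$$(m-p)u_{p+1}\le mu_1+(\kappa-1)\sum_{j=1}^pu_j+O(1),\qquad1\le p\le k. \tag{1.12}$$
Since $\kappa>1$, induction and (1.2) give $u_{p+1}\le u_1/\pi_p+O(1)$. As $u_{k+1}=\log n$, it follows that $u_1\ge\pi_k\log n-O(1)$. Therefore $\epsilon\asymp\ell_1^\beta\gtrsim n^{-r_k}$.

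If the weights are equal, then $u_1=\dots=u_k$. Inequality (1.12) with $p=k$ gives $u_1\ge\bar\pi_k\log n-O(1)$, and hence $\epsilon\gtrsim n^{-\bar r_k}$. This completes the proof.

### 1.3.2 Proof of Lemma 1.2.1

For Borel sets $U\subset\mathbb R$, let
$$A(U)=\mathrm E[T\,I\{\phi(X)\in U\}],\qquad B(U)=\mathrm E[\delta\,I\{\phi(X)\in U\}],$$
and let $\hat A(U)$ and $\hat B(U)$ be the corresponding sample means. The measure $A$ has no atoms, and $B\le LA$.

We have $P(T>u+v\mid X)\le e^{-v/L}P(T>u\mid X)$. For integers $p\ge2$ this gives
$$\mathrm E(T^p\mid X)=p(p-1)\int_0^\infty\!\!\int_0^\infty v^{p-2}P(T>u+v\mid X)\,du\,dv\le p!\,L^{p-1}\mathrm E(T\mid X).$$
The summands of both $\hat A(U)$ and $\hat B(U)$ thus have $p$th moments at most $p!L^{p-1}A(U)$. Let $t,z>0$ and $A(U)\le t+z$. By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Section 2.8), there is a $c=c(L)>0$ such that
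$$P(|\hat A(U)-A(U)|\ge z)+P(|\hat B(U)-B(U)|\ge z)\le4e^{-cnz^2/(t+z)}. \tag{1.13}$$

Put $u_0=\phi(x)$. Let $U_v=\{u>u_0:A((u_0,u])\le v\}$ for $v>0$, and $U_v=\emptyset$ for $v\le0$. For $v>0$, either $A(U_v)=v$ or $U_v=(u_0,\infty)$. Let $nN_+(t)$ be the number of failures with $\phi(X_i)>u_0$ and $\hat A((u_0,\phi(X_i)])\le t$.

Outside the events in (1.13) for $U_{t-z}$ and $U_{t+z}$, we have $\hat A(U_{t-z})\le t$. We also have $\hat A(U_{t+z})>t$, unless $U_{t+z}$ is the whole half-line. In either case
$$\hat B(U_{t-z})\le N_+(t)\le\hat B(U_{t+z}).$$
Since $|B(U_{t\pm z})-B(U_t)|\le Lz$, it follows that
$$P\big(|N_+(t)-B(U_t)|>(L+1)z\big)\le8e^{-cnz^2/(t+z)}.$$
Integration in $z$ gives $\mathrm E\{N_+(t)-B(U_t)\}^2\lesssim t/n+1/n^2$.

The same argument applies to the left of $u_0$. The only difference is that the distance from a unit on the left to $\tilde s(x)$ omits that unit's own observation time, which changes the count by at most one. Hence
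$$N(t)=\frac1n\sum_i\delta_i\,I\{|\tilde s(x)-\tilde s(X_i)|\le t\}$$
differs from $\mathrm E[\delta\,I\{|s(x)-s(X)|\le t\}]$ by $O(\sqrt{t/n}+1/n)$ in $L^2$.

Finally, $K(u)=\int I(|u|\le t)\,\nu(dt)$ for a measure $\nu$ on $(0,1]$ with mass $K(0)$. Thus $\hat\lambda(x)=h^{-1}\int N(th)\,\nu(dt)$, and the lemma follows from Minkowski's inequality.

### 1.3.3 Proof of Lemma 1.2.2

We first construct a joint measure for one coordinate of $x,Y_1,\dots,Y_k$. Fix $a$. Let $\gamma_j$ be Lebesgue measure if $j=a$, and $q_{ja}$ times counting measure on $\Gamma_{ja}$ otherwise. With $\mathbf 1=(1,\dots,1)\in\mathbb R^k$, consider the groups
$$H_0=\prod_j\Gamma_{ja},\qquad H_j=\{y-t\mathbf 1:\ y\in H_0,\ y_j=0,\ t\in\mathbb R\},\quad1\le j\le k.$$
Give $H_0$ the measure $\nu_0=\prod_j\gamma_j$, and give $H_j$ the image $\nu_j$ of $dt\prod_{l\ne j}\gamma_l(dy_l)$. The linear map which defines this image has determinant $\pm1$. Each $\nu_j$ is thus invariant under $H_j$, and gives a large ball a mass asymptotic to its volume.

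Let $\Pi$ be a half-open parallelepiped spanned by a basis of $\mathbb R^k$ lying in $H_j$. Its translates by the lattice generated by this basis tile $\mathbb R^k$. Counting the translates in a large ball shows that
$$\nu_j(\Pi+d)=\mathrm{vol}(\Pi)\qquad\text{for all }d\in\mathbb R^k. \tag{1.14}$$

Make a list consisting of the basis in $H_0$ given by the assumption, the vector $\epsilon\mathbf 1$, and the vectors $\ell_l(e_l-w_l\mathbf 1)$, $1\le l\le k$. The added vectors belong to $\mathcal D$, because $\epsilon\le w_l\ell_l\le\epsilon^{1/\beta}\le\ell_j$ for all $j$ and $l$. For $j\ge1$, the vector $\epsilon\mathbf 1$ and those with $l\ne j$ form a basis lying in $H_j$. So the list contains a basis from each of $H_0,\dots,H_k$.

Multiply the vectors of the list by independent uniform variables on $[-1/2,1/2)$, and let $p_0$ be the density of their sum. It is bounded, has mean zero, and is supported in a constant multiple of $\mathcal D$. For each $j$ it is a mixture of uniform densities on translates of a parallelepiped as in (1.14). Hence $\int p_0(d+v)\,\nu_j(dv)=1$ for almost all $d$.

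Put $p=p_0*p_0$, and note that $p(d)\,d=2\int z\,p_0(z)p_0(d-z)\,dz$. Fubini's theorem gives, for every $d$ and for $0\le j\le k$,
$$\int p(d+v)\,\nu_j(dv)=1,\qquad\int(d+v)\,p(d+v)\,\nu_j(dv)=0. \tag{1.15}$$

Now consider the measure $p(y-t\mathbf 1)\,dt\,\nu_0(dy)$ on $\mathbb R\times H_0$. By (1.15) with $j=0$ and $d=-t\mathbf 1$, its $t$-marginal is Lebesgue measure. By (1.15) with $j\ge1$ and $d=y_je_j$, its $y_j$-marginal is $\gamma_j$, and the conditional mean of $t$ given $y_j$ is $y_j$.

Take the product of these measures over $a=1,\dots,m$. This is a measure $\mathsf M$ on points $(x,y_1,\dots,y_k)\in\mathbb R^m\times\Gamma_1\times\dots\times\Gamma_k$ with the following properties.

* The marginal of $x$ is Lebesgue measure, and that of $y_j$ is $\mu_j$.
* The conditional mean of $x$ given $y_j$ is $y_j$.
* On the support, $|y_j-x|\lesssim\ell_j$ and $|\sum_jw_jy_j-x|\lesssim\epsilon$.

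It remains to make the $y_j$ functions of $x$. Divide $\mathbb R^m$ into cubes $Q$ of side $\epsilon$. Every Borel probability measure on a Euclidean space is a Borel image of the uniform distribution on a cube. We can therefore choose $(Y_1,\dots,Y_k)$ on $Q$ so that it carries Lebesgue measure on $Q$ to $\mathsf M(Q\times\cdot\,)$. After a change on a null set, all its values lie in the support of that measure.

Since $\epsilon\le\ell_j$, (1.3) follows. The joint measure of $y_j$ and the cube containing $x$ is the same as under $\mathsf M$. So the marginal of $y_j$ is unchanged, and the conditional mean of $x$ changes by at most $\epsilon$. This proves (1.4).

### 1.3.4 Proof of Theorem 1.2.2

*(The risk of the construction):* Suppose that the assumption of Lemma 1.2.2 holds, that $\max_j\ell_j$ is bounded by a negative power of $n$, and that
$$nq_j\ell_j^{1+2\beta}\gtrsim1,\qquad 1\le j\le k. \tag{1.16}$$
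We show that the basic estimator of Section 1.2.2 then has $R^*\lesssim\epsilon^2$. By (1.16), the bandwidths $h_j=q_j\ell_j$ lie in the permitted range for large $n$. By (1.4), each $\phi_j(X)$ has a continuous distribution. Let $s_j$ and $\bar\lambda_j$ be the functions of Lemma 1.2.1 for the $j$th order.

Fix $x\in J$, and let $\Lambda(y)=\lambda(x)+\nabla\lambda(x)\cdot(y-x)$. Consider the segment
$$y_t=Y_j(x)+te_j,\qquad|t|\le2L\ell_j .$$
Every $x'\in\mathbb R^m$ which $Y_j$ maps into this segment lies within $O(\ell_j)$ of $x$, and hence in $\mathcal X$ for large $n$. For such $x'$, the smoothness assumptions give
$$g(x')\{\lambda(x')-\Lambda(Y_j(x'))\}=g(x)\nabla\lambda(x)\cdot\{x'-Y_j(x')\}+O(\ell_j^\beta). \tag{1.17}$$

By (1.4), the images of $g(x')dx'$ and $\lambda(x')g(x')dx'$ under $Y_j$ have densities in $t$ on the segment. Write these as $q_j\alpha(t)$ and $q_j\alpha(t)\tau(t)$. For almost all $t$,
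$$\alpha(t)\ge1/L,\qquad\alpha(t)=g(x)+O(\ell_j^{\beta-1}),\qquad\tau(t)=\Lambda(y_t)+O(\ell_j^\beta).$$
The first two statements follow from the first part of (1.4). For the third, integrate (1.17) over $Y_j^{-1}U$ for Borel subsets $U$ of the segment, and use the second part of (1.4) and $\epsilon\le\ell_j^\beta$.

If $Y_j(x')=y_t$, then $s_j(x')-s_j(x)=v(t)$, where $v(t)=q_j\int_0^t\alpha(u)\,du$. Since $|v(\pm2L\ell_j)|\ge2h_j$, points mapped outside the segment do not contribute to $\bar\lambda_j(x)$. The inverse of $v(t)$ satisfies
$$t(v)=\frac{v}{q_jg(x)}+O(\ell_j^\beta).$$
By the symmetry of $K$,
$$\bar\lambda_j(x)=\frac1{h_j}\int_{-h_j}^{h_j}K(v/h_j)\,\tau(t(v))\,dv=\Lambda(Y_j(x))+O(\ell_j^\beta).$$
Since $\Lambda$ is affine and $w_j\ell_j^\beta=\epsilon$, (1.3) now gives
$$\sum_jw_j\bar\lambda_j(x)=\lambda(x)+O(\epsilon).$$
By Lemma 1.2.1 and (1.16), the $L^2$ distance from $\hat\lambda(x)$ to this sum is
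$$\lesssim\sum_jw_j(nh_j)^{-1/2}\lesssim\sum_jw_j\ell_j^\beta=k\epsilon .$$
Thus $R^*\lesssim\epsilon^2$. It remains to choose the weights and the grids.

*(Unequal weights):* Let $k<m$, and put $t_j=\pi_k/\pi_{j-1}$ for $1\le j\le k+1$. These numbers increase strictly from $\pi_k$ to 1, and $(m-j)(t_{j+1}-t_j)=\kappa t_j$. Define
$$M_j=\big\lceil n^{(t_{j+1}-t_j)/\kappa}\big\rceil,\qquad\ell_j=(M_j\cdots M_k)^{-1/(\beta-1)},\qquad\epsilon=\Big(\sum_{j=1}^k\ell_j^{-\beta}\Big)^{-1},\qquad w_j=\epsilon\,\ell_j^{-\beta}.$$
Then
$$\ell_j\asymp n^{-(1-t_j)/(2\beta+m)},\qquad\epsilon\asymp n^{-r_k},\qquad w_j\ell_j=\epsilon M_j\cdots M_k. \tag{1.18}$$
Take $q_{ja}=\ell_j$ for $a<j$ and $q_{ja}=\ell_j/M_j$ for $a>j$. Condition (1.16) holds, because
$$nq_j\ell_j^{1+2\beta}=\frac{n\ell_j^{m+2\beta}}{M_j^{m-j}}\asymp\frac{n^{t_j}}{n^{t_j}}=1.$$

To check the assumption of Lemma 1.2.2, fix $a$ and put $b=\min(a,k)$. Consider the $k$ vectors
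$$\frac{\ell_j}{M_j}e_j-\ell_{j+1}e_{j+1}\quad(j<b),\qquad\frac\epsilon{w_b}e_b,\qquad\ell_je_j-\frac{w_j\ell_j}{w_b}e_b\quad(b<j\le k).$$
They belong to $\prod_j\Gamma_{ja}$. Here we use that $\Gamma_{ba}=\mathbb R$ if $a\le k$, while $\epsilon/w_b=\ell_k/M_k$ if $a>k$. By (1.18), all but the middle vector are orthogonal to $w$, and all lie in $\mathcal D$. Their span contains $e_b$, and hence every $e_j$. This proves the first assertion for $k<m$.

*(Equal weights):* Let $k\le m$, and take
$$w_j=1/k,\qquad \ell_j=\ell=n^{-(1-\bar\pi_k)/(2\beta+m)},\qquad \epsilon=\ell^\beta/k\asymp n^{-\bar r_k}.$$
By Bertrand's postulate there are distinct primes $M_1,\dots,M_k$ with
$$\ell^{-(\beta-1)/k}\le M_j\lesssim\ell^{-(\beta-1)/k}.$$
For $a\ne j$, take $q_{ja}=\ell$ if $a\le k$ and $q_{ja}=\ell/M_j$ if $a>k$. Then (1.16) holds, because
$$nq_j\ell^{1+2\beta}\asymp n^{\bar\pi_k-(1-\bar\pi_k)(m-k)/(k\kappa)}=1.$$

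For each $a$, the vectors $\ell(e_j-e_{j+1})$, $j<k$, lie in $\prod_j\Gamma_{ja}$ and in $\mathcal D$, and span the hyperplane orthogonal to $w$. If $a\le k$, we complete the basis with $\ell^\beta e_a$. If $a>k$, Bézout's identity gives integers $c_j$ with
$$\sum_j\frac{c_j}{M_j}=\frac1{M_1\cdots M_k}.$$
We may arrange that $0\le c_j<M_j$ for $j<k$, and then $|c_k|\le kM_k$. The vector $d$ with $d_j=\ell c_j/M_j$ belongs to $\prod_j\Gamma_{ja}$ and satisfies $|d_j|\le k\ell$ and $0<w\cdot d\le\epsilon$. It therefore completes the basis within $k\mathcal D$.

This proves the second assertion. Since $\bar r_m=r_m$, it also proves the first assertion for $k=m$.

## 1.4 Conclusions

Under the assumptions of Section 1.2, the absence of a natural order on $\mathbb R^m$ has an exact cost. Any fixed number $k<m$ of orders loses a power of $n$, given by the product $\pi_k$. The plain average of $m$ covariate order estimators, with suitably designed orders, attains the minimax rate without any additive structure.

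The results concern rates in the interior of the covariate cube. The orders depend on $n$ and $\beta$, and we have not studied their constants or their finite sample behaviour. The lower bounds are worst-case bounds, obtained from models with covariate-dependent censoring. For $k<m$ they do not cover signed kernels or weights, or bandwidths chosen from the censoring indicators, as in likelihood cross-validation.
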